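\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\mJ}{\mathcal J_{\mathbf n}}
\newcommand{\Sep}{\mathcal S}
\newcommand{\Dn}{D_{\mathbf n}}
\newcommand{\bg}{\mathbf g}
\newcommand{\opn}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\saw}{saw}

\title{Nonlinear Coordinates for Composed Multitask Predictors:\\
One Spare Dimension Recovers the Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

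\begin{abstract}
The trace norm of a family of multitask predictors is at most the norm of the composition operator of their shared representation times the trace norm of their heads. We study how far nonlinear changes of latent coordinates can reduce this separated bound for first-order Sobolev norms. If the latent dimension is fixed and the values and gradients of the heads span, the gap closes only when some coordinates make composition a multiple of an isometry. This forces an induced metric to be flat. The gap is a factor of order $\sqrt p$ already for two linear tasks on the $p$-dimensional ball, and it can be exponential in depth. One additional latent coordinate removes these obstructions. For every dimension-reducing, piecewise $C^1$ representation of full rank, a single sequence of piecewise affine extensions makes the separated bound converge to the composed norm for all heads, without changing any prediction. The construction spreads the inputs through a thin shell around a Nash--Kuiper hypersurface. The conclusion extends to layerwise products at any depth and, for linear representations, to Sobolev norms of every integer order.
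\end{abstract}

\section{Introduction}

A multitask model predicts task $t\in\{1,\dots,T\}$ by $f_t=g_t\circ\Phi$. The representation $\Phi$ maps inputs in $\X\subset\R^p$ to a latent set $\Z\subset\R^d$, and each task has its own head $g_t$. Write $K_\Phi g=g\circ\Phi$, $G_{\bg}e_t=g_t$ and $F=K_\Phi G_{\bg}$, and let $\Dn=\diag(n_1,\dots,n_T)$ hold the positive sample counts. The composed trace norm satisfies the separated bound
\begin{equation}\label{eq:sep}
\mJ(F):=\|F\Dn^{-1/2}\|_*\le\|K_\Phi\|_{\opn}\,\|G_{\bg}\Dn^{-1/2}\|_*=:\Sep(\Phi,\bg).
\end{equation}
For a finite-dimensional head space, \citet[Theorem~1]{M26} proved that the left side is the infimum of the right side over the pairs $(K_\Phi R^{-1},RG_{\bg})$ with $R$ invertible. That paper realizes $R$ by a map of the latent space when the head space consists of linear functions, and leaves realizability by an architecture open. It also computes the task Gram matrix in the Sobolev space $H^1$.

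We put these two parts of that paper together. A network cannot apply an arbitrary operator $R$ to $H^1(\Z)$, but it can replace $\Phi$ by $\Psi\circ\Phi$ and $g_t$ by $g_t\circ\Psi^{-1}$ for a nonlinear invertible map $\Psi$. \emph{How many latent coordinates does it need before changes of this kind make \eqref{eq:sep} exact?} With $p$ coordinates, one can use the identity representation and move the whole network into the heads. We show that $d$ coordinates fail except in a rigid special case, and that $d+1$ suffice. For a piecewise $C^1$ representation of rank $d<p$,
\begin{equation}\label{eq:main}
\mJ(F)=\inf_{\xi,\Psi}\ \Sep\bigl(\Psi\circ(\Phi,\xi),\ \bg\circ\pi\bigr).
\end{equation}
Here $\xi:\X\to(0,1)$ is one extra feature, $\Psi$ is a coordinate change of $\Z\times(0,1)$, and $\pi$ consists of the first $d$ components of $\Psi^{-1}$. Heads are normed on the transformed latent domain.

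The reason is geometric. Composition with $\Phi$ equips $\Z$ with a weight and a Riemannian metric. A coordinate change in $\R^d$ can reproduce only a flat metric weighted by its own volume. A thin shell around a hypersurface in $\R^{d+1}$ can reproduce any metric, by the Nash--Kuiper theorem, and any weight, through its thickness. A rapidly oscillating feature $\xi$ spreads the inputs evenly across the shell. Its large gradient is harmless, because the head norm of a thin shell already charges heavily for derivatives across it.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.35em,itemsep=.15em,topsep=.2em]
\item \textbf{Exactness with one spare coordinate.} We prove \eqref{eq:main} using piecewise affine maps that do not depend on the heads. We extend it to deep networks and, for linear representations, to every integer Sobolev order.
\item \textbf{Rigidity without it.} For spanning heads, we characterize exactly when coordinate changes in $\R^d$ recover the composed norm.
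\item \textbf{Size of the gap.} For a fixed number $d\ge2$ of linear tasks on a ball, the best factorization through $\R^d$ loses a factor $\Theta(\sqrt p)$. A network with $L$ folding layers loses a factor $3^{L/2-1}$ in all coordinates.
\end{itemize}
Sections~\ref{sec:notation} and~\ref{sec:setting} fix the setting. Sections~\ref{sec:spare} and~\ref{sec:fixed} state the results, and Appendix~\ref{app} proves them.

\section{Related work}

\paragraph{Composition operators and network bounds.}
\citet{HSINS24} bound Rademacher complexity by products of Sobolev composition-operator norms, and \citet{MBD26} treat several tasks. The closest work is \citet{M26}, whose trace norm and pullback fields we use. The unbounded gaps exhibited there disappear after a linear change of coordinates. Ours persist under all nonlinear changes. Our positive result concerns an infinite-dimensional head space and uses only maps that a ReLU network can compute.

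\paragraph{Reparameterization and latent dimension.}
Rescaling hidden units relates layer norms to path norms \citep{NTS15}. \citet{KXSL26} tighten products of Lipschitz constants using rescalings and a locally isometric activation that doubles the dimension. \citet{J23} measures a function by the smallest dimension through which it factors. Corollary~\ref{cor:dimension} shows that the separated bound is exact one dimension above that of any regular factorization.

\paragraph{Isometric embeddings, thin domains and rigidity.}
We use the embedding theorem of \citet{N54} and \citet{K55}. It is classical that the thickness of a thin domain becomes a weight in the limiting energy \citep{HR92}. Here the shell must also be filled by a deterministic feature of the input, with control of the full operator norm. In equal dimensions, maps whose derivatives approach the orientation-preserving isometries of a metric force that metric to be flat \citep{LP11,KMS19}. We borrow the use of the Piola identity from these works, and a truncation argument from \citet{BM92}. Their hypothesis of convergence to isometries is not given in our problem: we start only from the near equality of two norms of finitely many heads, with measurable coefficients.

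\section{Notation}\label{sec:notation}

The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_{\opn}$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_*$. For symmetric matrices, $\preceq$ is the semidefinite order and $A[v]=v^\top Av$. The image of a measure $\mu$ under a map $\Theta$ is $\Theta_\#\mu$. The open unit ball $B^d$ has volume $\omega_d$. A \emph{domain} is a nonempty bounded open set whose boundary has measure zero. Piecewise affine maps are continuous and have finitely many polyhedral pieces. On any open set, $\|f\|_{H^s}^2=\sum_{j=0}^s\int|\nabla^jf|^2$, where $\nabla^jf$ is the full tensor of derivatives of order $j$. We take $s=1$ except in Theorem~\ref{thm:higher} and its proof.

\section{Setting and latent coordinates}\label{sec:setting}

Let $\X\subset\R^p$ be a domain, $\Z\subset\R^d$ an open set, and $\Phi:\X\to\Z$ locally Lipschitz. A \emph{head} is a locally Lipschitz member of $H^1(\Z)$; heads are dense in that space. The norm $\|K_\Phi\|_{\opn}\in[0,\infty]$ is the supremum of $\|g\circ\Phi\|_{H^1(\X)}$ over heads of norm at most one. We set $\Sep(\Phi,\bg)=\infty$ if this norm, or the norm of some $g_t$, is infinite. A family with Gram matrix $S$ has weighted trace norm $\Tr[(\Dn^{-1/2}S\Dn^{-1/2})^{1/2}]$.

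\paragraph{Regular representations.}
We call $\Phi$ \emph{regular} if $\overline\X$ is a finite union of compact cells $C_i$, with pairwise intersections of measure zero, such that $\Phi$ agrees on $C_i\cap\X$ with a $C^1$ map $\Phi_i$ of rank $d$ defined near $C_i$. For piecewise affine $\Phi$ and $d\ge2$, this is the same as boundedness of $K_\Phi$. Indeed, a piece of lower rank would require the $H^1$ norm to control a point value, or the gradient along a proper affine subspace.

For regular $\Phi$, let $m_\Phi$ and $M_\Phi$ be the densities of $\Phi_\#(dx)$ and $\Phi_\#(D\Phi D\Phi^\top dx)$. They exist and are bounded by Lemma~\ref{lem:density}. Compactness of the cells gives constants $0<\lambda\le\Lambda$ with $\lambda m_\Phi I\preceq M_\Phi\preceq\Lambda m_\Phi I$. For locally Lipschitz $f$, the chain rule gives
\begin{equation}\label{eq:pull}
\|f\circ\Phi\|_{H^1(\X)}^2=\int_\Z m_\Phi f^2+M_\Phi[\nabla f].
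\end{equation}
When $p=d$, this is the finite-to-one formula of \citet[Appendix~D.3]{M26}.

\paragraph{Coordinate changes and extensions.}
A \emph{coordinate change} of $\Z$ is a homeomorphism $\Psi$ onto an open subset of $\R^d$ such that $\Psi$ and $\Psi^{-1}$ are locally Lipschitz. Put $J_\Psi=|\det D\Psi|$ and $A_\Psi=J_\Psi(D\Psi^\top D\Psi)^{-1}$. Then
\begin{equation}\label{eq:change}
\|f\circ\Psi^{-1}\|_{H^1(\Psi(\Z))}^2=\int_\Z J_\Psi f^2+A_\Psi[\nabla f],
\qquad \det A_\Psi=J_\Psi^{\,d-2}.
\end{equation}
An \emph{extension} of $\Phi$ consists of a locally Lipschitz feature $\xi:\X\to(0,1)$ and a coordinate change $\Psi$ of $\Z\times(0,1)$. It defines
\[
\widetilde\Phi=\Psi\circ(\Phi,\xi),\qquad
\widetilde\Z=\Psi(\Z\times(0,1))\subset\R^{d+1},\qquad
\pi(\Psi(z,\sigma))=z.
\]
Since $\pi\circ\widetilde\Phi=\Phi$, the heads $g_t\circ\pi$ on $\widetilde\Z$ give exactly the original predictors.

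\section{Geometry with one spare coordinate}\label{sec:spare}

\subsection{Recovering the composed norm}

\begin{theorem}[One spare coordinate suffices]\label{thm:spare}
Let $\X\subset\R^p$ and $\Z\subset\R^d$ be domains with $p>d$, and let $\Phi:\X\to\Z$ be regular. There are piecewise affine extensions $(\xi_j,\Psi_j)$ such that, for every head $g$,
\begin{equation}\label{eq:limit}
\|K_{\widetilde\Phi_j}\|_{\opn}\,\|g\circ\pi_j\|_{H^1(\widetilde\Z_j)}\longrightarrow\|g\circ\Phi\|_{H^1(\X)}.
\end{equation}
Consequently, $\Sep(\widetilde\Phi_j,\bg\circ\pi_j)\to\mJ(K_\Phi G_{\bg})$ for every finite family of heads and all sample counts. Each $\widetilde\Z_j$ is a domain and each $\widetilde\Phi_j$ is regular.
\end{theorem}

The proofs of this theorem and its two corollaries are in Appendix~\ref{app:spare}.

After scaling, the operators $g\mapsto g\circ\pi_j$ induce in the limit the same inner product as $(K_\Phi^*K_\Phi)^{1/2}$, the balancing operator of \citet{M26}. Piecewise affine maps are computed by ReLU networks \citep{ABMM18}, so a ReLU model remains a ReLU model. The network computing the extension may be large; only its output dimension is controlled. A regular map with $p=d$ is covered after replacing $\X$ by $\X\times(0,1)$, which leaves the predictor norms unchanged.

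For predictors $F$ on $\X$, let $\Sep_k(F)$ be the infimum of $\Sep(\Phi,\bg)$ over \emph{all} factorizations $f_t=g_t\circ\Phi$ through open subsets of $\R^k$, with $\inf\emptyset=\infty$.

\begin{corollary}[Best separated bound in a given dimension]\label{cor:dimension}
If $F=K_\Phi G_{\bg}$ for a regular map $\Phi$ into a domain of $\R^d$, then $\Sep_k(F)=\mJ(F)$ for all $d<k\le p$.
\end{corollary}

\subsection{Products over layers}

\begin{corollary}[One spare coordinate per layer]\label{cor:deep}
Let $\Z_0=\X,\Z_1,\dots,\Z_L$ be domains of dimensions $d_0>d_1\ge\dots\ge d_L$, and let $\Phi_\ell:\Z_{\ell-1}\to\Z_\ell$ be regular. Let $\bg$ be heads on $\Z_L$ whose predictor map $F$ is nonzero, and let $\varepsilon>0$. Put $\widetilde\Z_0=\X$ and $\pi_0=\mathrm{id}$. There are domains $\widetilde\Z_\ell\subset\R^{d_\ell+1}$, piecewise affine maps $\pi_\ell:\widetilde\Z_\ell\to\Z_\ell$ and regular layers $\widetilde\Phi_\ell:\widetilde\Z_{\ell-1}\to\widetilde\Z_\ell$ such that $\pi_\ell\circ\widetilde\Phi_\ell=\Phi_\ell\circ\pi_{\ell-1}$ and
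\[
\mJ(F)\le\Bigl(\prod_{\ell=1}^L\|K_{\widetilde\Phi_\ell}\|_{\opn}\Bigr)\,\|G_{\bg\circ\pi_L}\Dn^{-1/2}\|_*\le(1+\varepsilon)\mJ(F).
\]
\end{corollary}

The spare dimensions do not accumulate with depth, and $\pi_\ell$ recovers each original hidden state.

\subsection{Higher Sobolev orders}

For linear representations, the conclusion extends to reproducing kernel Hilbert spaces (RKHSs). In the next theorem, heads are smooth members of $H^s$, and operator norms are taken between $H^s$ spaces.

\begin{theorem}[Linear representations at every order]\label{thm:higher}
Let $\X\subset\R^p$ and $\Z\subset\R^d$ be domains, let $\Phi:\X\to\Z$ be linear of rank $d<p$, and let $s\ge1$ be an integer. There are smooth extensions for which \eqref{eq:limit} holds for every head, with $H^s$ in place of $H^1$. Hence \eqref{eq:main} holds in $H^s$.
\end{theorem}

The proof is in Appendix~\ref{app:higher}.

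If $\X$ has Lipschitz boundary and $s>p/2$, then $H^s(\X)$ is an RKHS whose kernel diagonal has a finite bound $\kappa$. The ball $\{\mJ\le\tau\}$ then has empirical Rademacher complexity at most $\tau\sqrt{\kappa/T}$ \citep[Theorem~2]{M26}. For nonlinear heads on $d$ shared linear features, $\mJ(F)<\tau$ holds exactly when some extension has separated bound below $\tau$. Separation therefore costs nothing in this complexity bound.

\section{Geometry without a spare coordinate}\label{sec:fixed}

\subsection{Rigidity}

We call $\bg$ \emph{spanning} if the smallest eigenvalue of $\sum_tj_tj_t^\top$, where $j_t=(g_t,\nabla g_t)\in\R^{1+d}$, has a positive essential lower bound on each compact subset of $\Z$. Any family containing $1,z_1,\dots,z_d$ is spanning.

\begin{theorem}[Exactness in the original dimension]\label{thm:rigid}
Let $\Z\subset\R^d$ be a connected domain and let $\Phi:\X\to\Z$ be regular, with $p\ge d$. Assume that $m_\Phi$ has a positive essential lower bound on each compact subset of $\Z$, and that the heads $\bg$ are spanning. The following are equivalent.
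\begin{enumerate}[label=(\roman*),itemsep=.1em,topsep=.2em]
\item The infimum of $\Sep(\Psi\circ\Phi,\bg\circ\Psi^{-1})$ over coordinate changes of $\Z$ equals $\mJ(K_\Phi G_{\bg})$.
\item There are a coordinate change $\Psi$ and a constant $c>0$ such that, almost everywhere,
\begin{equation}\label{eq:flat}
D\Psi^\top D\Psi=m_\Phi M_\Phi^{-1},\qquad m_\Phi=cJ_\Psi.
\end{equation}
\item For some coordinate change $\Psi$, the operator $K_{\Psi\circ\Phi}$ is a positive multiple of an isometry.
\end{enumerate}
In that case $m_\Phi^{2-d}\det M_\Phi$ is constant, and the metric $m_\Phi M_\Phi^{-1}$ has zero curvature on every open set where the two fields are smooth.
\end{theorem}

The proof is in Appendix~\ref{app:rigid}.

Thus approximate equality for one spanning family forces exact equality for all heads. Each of the two obstructions can occur alone. If $\Phi$ is linear, $\X$ is connected and $\Z=\Phi(\X)$, the metric is constant, and (i) holds exactly when almost all fibers of $\Phi$ have the same volume. For the normalization map $\Phi(x)=(x_1,x_2)/|x|$ on $\{x\in\R^3:1<|x|<2,\ x_3>|x|/2\}$, polar coordinates give $\det M_\Phi=1$. However, the metric is $7/3$ times that of the unit sphere, so (i) fails. Theorem~\ref{thm:spare} applies to both examples when $p>d$.

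\subsection{How much is one coordinate worth?}

\begin{theorem}[Linear tasks on a ball]\label{thm:ball}
Let $2\le d<p$ and $\X=B^p$, and let $f_t(x)=x_t$ for $t=1,\dots,d$, with equal sample counts. Then $\Sep_k(F)=\infty$ for $k<d$,
\[
\frac1{15}\sqrt{\frac pd}\ \le\ \frac{\Sep_d(F)}{\mJ(F)}\ \le\ 2\sqrt p,
\qquad\text{and}\qquad
\Sep_k(F)=\mJ(F)\quad\text{for }d<k\le p.
\]
\end{theorem}

The operator norm here ranges over all Sobolev heads. This is why the linear realization in \citet[Appendix~B.3]{M26} does not close the gap.

\begin{theorem}[An exponential gap in all coordinates]\label{thm:depth}
Let $\Z=(0,1)^2$, let $\Phi_0:(0,1)^3\to\Z$ be the coordinate projection, and let $\bg=(z_1,z_2)$, with equal sample counts. For every $L\ge1$ there are surjective, regular, piecewise affine layers $\Phi_1,\dots,\Phi_L:\Z\to\Z$, with predictor map $F$, such that all coordinate changes $\Psi_0,\dots,\Psi_L$ of $\Z$ satisfy
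\[
\|K_{\Psi_0\circ\Phi_0}\|_{\opn}\Bigl(\prod_{\ell=1}^L\|K_{\Psi_\ell\circ\Phi_\ell\circ\Psi_{\ell-1}^{-1}}\|_{\opn}\Bigr)\,\|G_{\bg\circ\Psi_L^{-1}}\Dn^{-1/2}\|_*\ \ge\ 3^{L/2-1}\,\mJ(F).
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:gaps}. By Corollary~\ref{cor:deep}, three latent coordinates reduce the factor $3^{L/2-1}$ to $1+\varepsilon$.

\section{Discussion and conclusion}

For first-order Sobolev norms, the latent dimension decides whether separating the representation from the heads has a cost. In the original dimension, uneven fibers, curvature and folds give gaps that no coordinate change removes. With one more dimension, the best separated bound is the composed trace norm.

The construction lets the latent domain move with the coordinates, and it makes no claim for heads normed on all of $\R^{d+1}$. It also gives no bound on the number of affine pieces needed for a given accuracy. Such a bound remains open, as does the number of spare coordinates needed for nonlinear representations in $H^s$ with $s\ge2$.

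\appendix
\section{Core proofs}\label{app}

We first collect the tools, and then prove the results in the order in which they were stated. We abbreviate $m=m_\Phi$ and $M=M_\Phi$.

\subsection{Quoted results and two lemmas}

\begin{enumerate}[label=(Q\arabic*),itemsep=.15em]
\item Every smooth Riemannian metric on the sphere $S^d$ is induced by a $C^1$ embedding into $\R^{d+1}$. This is the Nash--Kuiper theorem applied to a small round sphere; see \citet[Corollary~1.4 and Remark~1.5]{CDS12}. For $d=1$, use a circle of the right length.
\item The cofactor matrix of the derivative of a locally Lipschitz map between open subsets of $\R^d$ has weakly divergence-free rows (the Piola identity). The Jacobian determinant of a coordinate change of a connected set has one sign almost everywhere.
\item Let $d\ge2$. A nonconstant locally Lipschitz map $\Psi$ on a connected open subset of $\R^d$, with $\|D\Psi\|_{\opn}^d\le C\det D\Psi$ almost everywhere, is open. If it is also injective, its inverse lies in $W^{1,d}_{\mathrm{loc}}$ and has derivative $(D\Psi)^{-1}\circ\Psi^{-1}$. These are Reshetnyak's theorem and the inverse theorem for quasiconformal maps \citep[Chapters~I and~II]{R93}.
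\item For $d\ge3$ and compactly supported Lipschitz $f$ on $\R^d$, one has $\int|\nabla f|^2\ge\frac{d(d-2)}4|S^d|^{2/d}\|f\|_{2d/(d-2)}^2$ \citep{T76}. The area $|S^d|$ is at least $\omega_d$.
\end{enumerate}

\begin{lemma}\label{lem:density}
Let $\Theta:U\to\R^q$ be $C^1$ of rank $q$ on an open set $U\subset\R^p$. If $\chi$ is continuous with compact support in $U$, then $\Theta_\#(\chi\,dx)$ has a continuous, compactly supported density.
\end{lemma}

\noindent\emph{Proof.} By a partition of unity, we may assume that $\Theta$ gives the first $q$ components of a $C^1$ chart near the support of $\chi$. Change variables and integrate out the other components.\done

\begin{lemma}\label{lem:local}
Let $a,a'$ be locally bounded symmetric matrix fields and $b,b'$ locally bounded functions on an open set. If $\int bf^2+a[\nabla f]\le\int b'f^2+a'[\nabla f]$ for all $f\in C_c^\infty$, then $a\preceq a'$ almost everywhere.
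\end{lemma}

\noindent\emph{Proof.} Add the inequalities for $\phi(z)\cos(Nv^\top z)$ and $\phi(z)\sin(Nv^\top z)$, divide by $N^2$, and let $N\to\infty$. This gives $\int\phi^2(a'-a)[v]\ge0$ for all $\phi\in C_c^\infty$. Let $v$ range over a countable dense set.\done

\subsection{One spare coordinate}\label{app:spare}

\noindent Proof of Theorem~\ref{thm:spare}. Let $\saw(y)=\dist(y,2\mathbb Z)\in[0,1]$.

\paragraph{A feature transverse to the representation.}
We first construct a piecewise affine function $\zeta$ such that $(\Phi,\zeta)$ is regular. Fix $x\in\overline\X$. The row spaces of the matrices $D\Phi_i(x)$ with $x\in C_i$ are finitely many proper subspaces of $\R^p$, so some unit vector lies outside all of them. By continuity and compactness, there are finitely many open cubes $Q_a=\{\|x-x_a\|_\infty<r_a\}$ covering $\overline\X$, unit vectors $v_a$, and $\gamma>0$ such that
\[
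\dist\bigl(v_a,\operatorname{range}D\Phi_i(x)^\top\bigr)\ge\gamma
\qquad\text{for all }x\in C_i\cap Q_a.
\]
Put $\beta_a(x)=1-\|x-x_a\|_\infty/r_a$, and choose $\delta>0$ with $\max_a\beta_a\ge2\delta$ on $\overline\X$. Choose $N_0$ with $\delta N_0\gamma>\max_ar_a^{-1}$, and define
\[
\zeta(x)=\max_a\bigl\{\beta_a(x)+\delta\saw(N_0v_a^\top x)\bigr\}.
\]
If the index $a$ attains the maximum at $x\in\overline\X$, then $\beta_a(x)\ge\delta$, so $x\in Q_a$. Divide a box containing $\overline\X$ into finitely many closed polytopes, on each of which one index attains the maximum and both of its summands are affine. On such a polytope, $\nabla\zeta=\nabla\beta_a\pm\delta N_0v_a$ with $|\nabla\beta_a|=r_a^{-1}$. This vector lies outside the row space of $D\Phi_i$ at every point of the polytope that belongs to $C_i$. Intersecting the cells with these polytopes shows that $(\Phi,\zeta)$ is regular. We write $C_i$ for the new cells and $\Theta_i=(\Phi_i,\zeta_i)$ for the pieces.

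\paragraph{Spreading the inputs evenly.}
For small $\eta>0$, put $\chi_i^\eta=(1-\dist(\cdot,C_i)/\eta)_+$ and $W_i=\diag(1,D\Phi_iD\Phi_i^\top)$. By Lemma~\ref{lem:density}, the matrix-valued measure $\sum_i(\Theta_i)_\#(\chi_i^\eta W_i\,dx)$ has a continuous, compactly supported density $\rho^\eta(z,y)$. Its marginal $W^\eta(z)=\int\rho^\eta(z,y)\,dy$ dominates $\diag(m,M)$ and decreases as $\eta\downarrow0$. Since $\sum_i\mathbf 1_{C_i}=\mathbf 1_\X$ almost everywhere,
\[
\int\Tr\bigl(W^\eta-\diag(m,M)\bigr)=\sum_i\int(\chi_i^\eta-\mathbf 1_{C_i})\Tr W_i\longrightarrow0.
\]
By mollification, choose smooth fields $\bar m,\bar M$ on $\R^d$ with
$W^\eta+\eta I\preceq\diag(\bar m,\bar M)\preceq W^\eta+2\eta I$. Then
\begin{equation}\label{eq:fields}
(\bar m,\bar M)\to(m,M)\quad\text{boundedly and almost everywhere as }\eta\downarrow0.
\end{equation}

Fix $\eta<1/2$. The image of $\rho^\eta\,dz\,dy$ under $(z,y)\mapsto(z,\saw(Ny))$ has density
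\[
\frac1N\sum_{l\in\mathbb Z}\Bigl[\rho^\eta\Bigl(z,\frac{2l+\sigma}N\Bigr)+\rho^\eta\Bigl(z,\frac{2l-\sigma}N\Bigr)\Bigr],
\qquad 0<\sigma<1.
\]
This is a Riemann sum for $W^\eta(z)$, and it converges uniformly in $(z,\sigma)$. Fix $N$ so large that it is dominated by $\diag(\bar m,\bar M)$, and set
\[
\xi=\eta+(1-2\eta)\saw(N\zeta).
\]
The image of $\diag(1,D\Phi D\Phi^\top)\,dx$ under $(\Phi,\xi)$ then has density at most $(1-2\eta)^{-1}\diag(\bar m,\bar M)$. In particular, null sets have null preimages, so the chain rule applies almost everywhere to any locally Lipschitz $f$ on $\Z\times(0,1)$. With $B=\|\nabla\xi\|_\infty^2/\eta$,
\[
|D\Phi^\top\nabla_zf+\partial_\sigma f\,\nabla\xi|^2\le(1+\eta)\bigl(|D\Phi^\top\nabla_zf|^2+B(\partial_\sigma f)^2\bigr).
\]
Integration gives
\begin{equation}\label{eq:spread}
\|f\circ(\Phi,\xi)\|_{H^1(\X)}^2\le\frac{1+\eta}{1-2\eta}\int_{\Z\times(0,1)}\bar mf^2+\bar M[\nabla_zf]+B\bar m(\partial_\sigma f)^2.
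\end{equation}

\paragraph{A shell with the required metric and weight.}
Let $Q$ be a closed cube containing $\overline\Z$, and put $h=\bar m\bar M^{-1}$. A stereographic chart and a cutoff extend $h$ from a neighborhood of $Q$ to a smooth metric on $S^d$. By (Q1), $h$ is induced near $Q$ by a $C^1$ embedding into $\R^{d+1}$. This embedding is bi-Lipschitz on $Q$, and so is every map sufficiently close to it in $C^1$. Mollifying therefore gives a smooth map $u$, injective on $Q$, for which $h'=Du^\top Du$ satisfies
\[
(1+\eta)^{-1}h\prec h'\prec(1+\eta)h\qquad\text{on }Q.
\]
Let $\nu$ be a smooth unit normal to $u$, put $w=\bar m/\sqrt{\det h'}$, and define
\[
\Psi(z,\sigma)=u(z)+\epsilon\sigma\,w(z)\nu(z).
\]
The map $(z,y)\mapsto u+yw\nu$ is injective on the compact set $Q\times\{0\}$ and has invertible derivative there. It is thus a diffeomorphism near that set, and $\Psi$ is bi-Lipschitz on $Q\times[0,1]$ for small $\epsilon>0$.

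We have $D\Psi=X_\epsilon\diag(I_d,\epsilon)$, where $X_\epsilon\to X_0=(Du,\,w\nu)$ uniformly as $\epsilon\to0$. The limit satisfies $X_0^\top X_0=\diag(h',w^2)$ and $|\det X_0|=\bar m$. For small $\epsilon$, it follows that
\begin{equation}\label{eq:shell}
\frac{\epsilon}{1+\eta}\,E\ \prec\ \diag(J_\Psi,A_\Psi)\ \prec\ (1+\eta)\epsilon\,E,
\qquad E=\diag\Bigl(\bar m,\ \bar M,\ \frac{\bar m}{(\epsilon w)^2}\Bigr).
\end{equation}
Fix such an $\epsilon$ that also satisfies $(\epsilon w)^{-2}\ge B$ on $Q$.

Now replace $\Psi$ by its piecewise affine interpolant on the standard triangulation of a fine grid in $Q\times[0,1]$. The derivatives of these interpolants converge uniformly to $D\Psi$. For a fine enough grid, the interpolant is therefore bi-Lipschitz and still satisfies \eqref{eq:shell}. By invariance of domain, it is a coordinate change of $\Z\times(0,1)$.

\paragraph{The product of the norms.}
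Equations \eqref{eq:change} and \eqref{eq:spread}, with the lower bound in \eqref{eq:shell}, give
\[
\|K_{\widetilde\Phi}\|_{\opn}^2\le\frac{(1+\eta)^2}{(1-2\eta)\epsilon}.
\]
Apply the upper bound in \eqref{eq:shell} to $f(z,\sigma)=g(z)$, for which $\partial_\sigma f=0$. The factor $\epsilon$ cancels, and
\[
\|g\circ\Phi\|_{H^1}^2\le\|K_{\widetilde\Phi}\|_{\opn}^2\,\|g\circ\pi\|_{H^1}^2\le\frac{(1+\eta)^3}{1-2\eta}\int_\Z\bar mg^2+\bar M[\nabla g].
\]
Let $\eta=\eta_j\downarrow0$. By \eqref{eq:fields}, dominated convergence and \eqref{eq:pull}, the right side tends to the left side. This proves \eqref{eq:limit}, and no choice depended on $g$. By polarization, $\|K_{\widetilde\Phi_j}\|_{\opn}^2$ times the Gram matrix of $\bg\circ\pi_j$ converges to the Gram matrix of the predictors. The weighted trace norms therefore converge.

The set $\widetilde\Z$ is a domain because $\Psi$ is bi-Lipschitz on $Q\times[0,1]$. To see that $\widetilde\Phi$ is regular, refine the cells first by the affine pieces of $\xi$, on which $\nabla\xi$ is a nonzero multiple of $\nabla\zeta$. Then refine them by the preimages of the simplices of $\Psi$. The new overlaps are null by Lemma~\ref{lem:density}.\done

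\paragraph{Proof of Corollary~\ref{cor:dimension}.}
Apply Theorem~\ref{thm:spare} $k-d-1$ times to obtain a regular factorization through a domain of $\R^{k-1}$. One more application gives $\Sep_k(F)\le\mJ(F)$. The reverse inequality is \eqref{eq:sep}.\done

\paragraph{Proof of Corollary~\ref{cor:deep}.}
Let $\bg^\ell=\bg\circ\Phi_L\circ\dots\circ\Phi_{\ell+1}$, with $\bg^L=\bg$. These are heads on $\Z_\ell$, since regular maps have bounded composition operators. Once $\pi_\ell$ is constructed, let $\alpha_\ell$ be the weighted trace norm of $\bg^\ell\circ\pi_\ell$ in $H^1(\widetilde\Z_\ell)$. Then $\alpha_0=\mJ(F)$, and $\alpha_\ell>0$ because $F\ne0$.

Suppose $\pi_{\ell-1}$ has been constructed. Its affine pieces have full rank, so $\Phi_\ell\circ\pi_{\ell-1}$ is regular on $\widetilde\Z_{\ell-1}$. This domain has dimension greater than $d_\ell$. Theorem~\ref{thm:spare} supplies $\widetilde\Phi_\ell$ and $\pi_\ell$ with the required identity and with
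$\|K_{\widetilde\Phi_\ell}\|_{\opn}\,\alpha_\ell\le(1+\varepsilon)^{1/L}\alpha_{\ell-1}$.
Multiplying these inequalities gives the upper bound. The lower bound follows by repeated use of \eqref{eq:sep}.\done

\subsection{Higher Sobolev orders}\label{app:higher}

\noindent Proof of Theorem~\ref{thm:higher}. After a rotation of the inputs and a linear change of latent coordinates, we may write $x=(z,y,x')$ with $y\in\R$ and $\Phi(x)=z$. Then $\|g\circ\Phi\|_{H^s}^2=\int m\sum_{j\le s}|\nabla^jg|^2$. We replace the sawtooth by a smooth conditional distribution function.

Choose smooth functions $\mathbf 1_{\overline\X}\le\chi_\eta\le1$, supported in a fixed ball $\{|x|<R\}$, that converge pointwise to $\mathbf 1_{\overline\X}$ as $\eta\downarrow0$. Put
\[
\rho(z,y)=\eta+\int\chi_\eta(z,y,x')\,dx',\qquad
w(z,y)=\int_{-R}^y\rho(z,y')\,dy',\qquad
\bar m(z)=w(z,R).
\]
Then $\bar m\to m$ boundedly and almost everywhere. Take $\xi=w/\bar m$ and $\Psi(z,\sigma)=(z,\epsilon\bar m(z)\sigma)$ with $0<\epsilon\le1$, so that $\widetilde\Phi(x)=(z,\epsilon w(z,y))$. The derivative $\partial_yw=\rho$ dominates the marginal density of $(z,y)$. Hence $x\mapsto(z,w)$ sends Lebesgue measure on $\X$ to a measure of density at most one on $U=\{(z,w):z\in\Z,\ 0<w<\bar m(z)\}$.

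For smooth $f$ on $\widetilde\Z$, let $\hat f(z,w)=f(z,\epsilon w)$. Write $\sum_{j\le s}|\nabla^j\hat f|^2=a+b$, where $b$ collects the derivatives containing at least one $\partial_w$. Scaling gives
\[
\|f\|_{H^s(\widetilde\Z)}^2\ge\epsilon\int_U(a+\epsilon^{-2}b).
\]
By the chain rule, $\nabla_x^j[\hat f(z,w(z,y))]$ equals $\nabla_z^j\hat f$, padded with zeros, plus terms containing a $w$-derivative of $\hat f$. The coefficients of those terms are bounded independently of $\epsilon$ and $f$. Therefore
\[
\|f\circ\widetilde\Phi\|_{H^s(\X)}^2\le(1+\eta)\int_U(a+C_\eta b)
\]
for some constant $C_\eta$. If $\epsilon^{-2}\ge C_\eta$, then $\|K_{\widetilde\Phi}\|_{\opn}^2\le(1+\eta)/\epsilon$. Also $\|g\circ\pi\|_{H^s}^2=\epsilon\int_\Z\bar m\sum_{j\le s}|\nabla^jg|^2$. Multiply, let $\eta\downarrow0$, and polarize as before.\done

\subsection{Rigidity}\label{app:rigid}

\noindent Proof of Theorem~\ref{thm:rigid}. Condition \eqref{eq:flat} says that $m=cJ_\Psi$ and $M=cA_\Psi$. By \eqref{eq:pull} and \eqref{eq:change}, it implies (iii), and (iii) implies (i). It also gives $m^{2-d}\det M=c^2$. By (Q2), each component of $\Psi$ then solves $\operatorname{div}(M\nabla\psi)=0$. Where the fields are smooth, elliptic regularity makes $\Psi$ a smooth local isometry from $mM^{-1}$ to Euclidean space, so the curvature vanishes.

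It remains to derive (ii) from (i). Let $\Psi_k$ be a minimizing sequence with finite separated bounds. By (Q2), after reflections we may assume $\det D\Psi_k>0$. Put
\[
c_k=\|K_{\Psi_k\circ\Phi}\|_{\opn}^2,\qquad a_k=c_kA_{\Psi_k},\qquad b_k=c_kJ_{\Psi_k},\qquad P_k=a_k-M.
\]
By the definition of $c_k$, the form
\[
B_k(f,f')=\int_\Z\nabla f^\top P_k\nabla f'+(b_k-m)ff'
\]
is positive semidefinite on the locally Lipschitz functions with $\int b_kf^2+a_k[\nabla f]<\infty$. Lemma~\ref{lem:local} gives $P_k\succeq0$. The function $b_k-m$ need not have a sign.

\paragraph{From the trace norm to the coefficients.}
Let $S$ be the Gram matrix of the functions $f_t/\sqrt{n_t}$. Let $S_k$ be $c_k$ times that of the functions $g_t\circ\Psi_k^{-1}/\sqrt{n_t}$. Then $S_k\succeq S$ and $\Tr S_k^{1/2}\to\Tr S^{1/2}$. Each ordered eigenvalue of $S_k$ is at least the corresponding eigenvalue of $S$, so each converges. Hence
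\[
\sum_tn_t^{-1}B_k(g_t,g_t)=\Tr(S_k-S)\longrightarrow0.
\]
Regard $\bg$ as a map into $\R^T$ and write $\bg=r\theta$ with $r=|\bg|$. The spanning condition gives $r>0$. Since $\theta^\top D\theta=0$, we have $D\bg^\top D\bg=\nabla r\nabla r^\top+H$, where $H=r^2D\theta^\top D\theta$. Thus $r$ lies in the domain of $B_k$, and
\[
\sum_tB_k(g_t,g_t)=B_k(r,r)+\int\Tr(P_kH).
\]
Both terms on the right are nonnegative. Moreover, $H[v]=\min_{\alpha\in\R}|D\bg\,v+\alpha\bg|^2$, so $H$ is locally uniformly positive definite by the spanning condition. We conclude that
\begin{equation}\label{eq:coeff}
B_k(r,r)\to0,\qquad P_k\to0\quad\text{in }L^1_{\mathrm{loc}}.
\end{equation}
The integrals $\int b_kr^2$ are bounded because $\Tr S_k$ is bounded. So $a_k$ and $b_k$ are both bounded in $L^1_{\mathrm{loc}}$.

Next let $u_k$ be Lipschitz functions with a common compact support in $\Z$, such that $\|u_k\|_\infty$ and $\int a_k[\nabla u_k]$ are bounded. We claim that
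\begin{equation}\label{eq:mass}
\int(b_k-m)u_k\longrightarrow0.
\end{equation}
The functions $v_k=u_k/r$ have the same properties, so $B_k(v_k,v_k)$ is bounded. Cauchy--Schwarz for $B_k$ and \eqref{eq:coeff} give $B_k(r,v_k)\to0$. Cauchy--Schwarz for $P_k$, together with $P_k\preceq a_k$ and \eqref{eq:coeff}, gives $\int\nabla r^\top P_k\nabla v_k\to0$. The difference of these two quantities is the integral in \eqref{eq:mass}. In particular, $b_k\to m$ in distributions.

\paragraph{A limiting map.}
We have $D\Psi_ka_kD\Psi_k^\top=b_kI$ and $D\Psi_ka_k=c_k\operatorname{cof}D\Psi_k$. Each component $\psi_k$ of $\Psi_k$ therefore satisfies
\begin{equation}\label{eq:piola}
M[\nabla\psi_k]\le a_k[\nabla\psi_k]=b_k,\qquad\operatorname{div}(a_k\nabla\psi_k)=0.
\end{equation}
Since $M\succeq\lambda mI$, the gradients are bounded in $L^2_{\mathrm{loc}}$. As $\Z$ is connected, we may translate the maps and pass to a subsequence so that $\Psi_k\to\Psi$ weakly in $H^1_{\mathrm{loc}}$ and almost everywhere. For $0\le\phi\in C_c^\infty(\Z)$, lower semicontinuity gives $\int\phi M[\nabla\psi]\le\lim\int\phi b_k=\int\phi m$ for each component $\psi$ of $\Psi$. So $M[\nabla\psi]\le m$, and $\Psi$ is locally Lipschitz.

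\paragraph{Strong convergence.}
Let $e_k=\psi_k-\psi$, and let $\bar e_k=\max\{-1,\min\{e_k,1\}\}$. Then $\bar e_k\to0$ almost everywhere and weakly in $H^1_{\mathrm{loc}}$, and $a_k[\nabla\bar e_k]$ is bounded in $L^1_{\mathrm{loc}}$. Testing the equation in \eqref{eq:piola} with $\phi\bar e_k$ gives
\[
\int\phi\,a_k[\nabla\bar e_k]=-\int\bar e_k\nabla\phi^\top a_k\nabla\psi_k-\int\phi\,\nabla\bar e_k^\top P_k\nabla\psi-\int\phi\,\nabla\bar e_k^\top M\nabla\psi.
\]
The square of the first term on the right is at most $\int\bar e_k^2a_k[\nabla\phi]\cdot\int_{\operatorname{supp}\phi}b_k$. This tends to zero by \eqref{eq:coeff} and dominated convergence. The second term tends to zero by Cauchy--Schwarz and \eqref{eq:coeff}, and the third by weak convergence. This controls $a_k[\nabla e_k]$ on $\{|e_k|<1\}$.

For the remaining set, apply \eqref{eq:mass} to $u_k=\phi|\bar e_k|$. Since $\int\phi m|\bar e_k|\to0$, we obtain $\int\phi b_k|\bar e_k|\to0$. Therefore
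\[
\int_{\{|e_k|\ge1\}}\phi\,a_k[\nabla e_k]\le2\int\phi|\bar e_k|\bigl(b_k+M[\nabla\psi]+P_k[\nabla\psi]\bigr)\longrightarrow0.
\]
Hence $a_k[\nabla e_k]\to0$ in $L^1_{\mathrm{loc}}$, for every component. It follows that $D\Psi_k\to D\Psi$ in $L^2_{\mathrm{loc}}$. With \eqref{eq:coeff}, it also follows that
\[
b_kI=D\Psi_ka_kD\Psi_k^\top\longrightarrow D\Psi MD\Psi^\top\quad\text{in }L^1_{\mathrm{loc}}.
\]
The distributional limit of $b_k$ is $m$, so $D\Psi MD\Psi^\top=mI$. Thus $D\Psi$ is invertible and the first identity in \eqref{eq:flat} holds. Along a further subsequence, $b_k\to m$ and $\det D\Psi_k\to\det D\Psi>0$ almost everywhere. The ratio $b_k/\det D\Psi_k=c_k$ does not depend on the point, so $m/J_\Psi$ is a positive constant.

\paragraph{The limit is a coordinate change.}
By \eqref{eq:flat}, the singular values of $D\Psi$ lie in $[\Lambda^{-1/2},\lambda^{-1/2}]$, and its determinant is positive. This settles the case $d=1$. For $d\ge2$, the map $\Psi$ is open by (Q3). For $0\le\phi\in C_c(\R^d)$, Fatou's lemma and the injectivity of $\Psi_k$ give
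\[
\int_\Z\phi(\Psi)J_\Psi\le\liminf_k\int_\Z\phi(\Psi_k)J_{\Psi_k}\le\int_{\R^d}\phi.
\]
By the area formula, almost every point has at most one preimage under $\Psi$. For an open map, the points with two or more preimages form an open set, so that set is empty. By (Q3), the inverse has a bounded weak derivative, and it is therefore locally Lipschitz.\done

\subsection{Size of the gap}\label{app:gaps}

The ratios do not depend on the common sample count, so we take $\Dn=I$.

\medskip\noindent Proof of Theorem~\ref{thm:ball}. Let $Px=(x_1,\dots,x_d)$ and $V=\omega_p$. The fields of $P$ on $B^d$ are $m(z)=\omega_{p-d}(1-|z|^2)^{(p-d)/2}$ and $M=mI$. For $x$ uniform in $B^p$, the variable $|Px|^2$ has the beta distribution with parameters $d/2$ and $(p-d)/2+1$. Hence
\begin{equation}\label{eq:moments}
\int m|z|^2=\frac{dV}{p+2},\qquad
\int m|z|^{-2}=\frac{pV}{d-2}\quad(d\ge3),\qquad
\mJ(F)^2=d^2V\,\frac{p+3}{p+2}.
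\end{equation}
The case $k>d$ is Corollary~\ref{cor:dimension}. For $k<d$ there is no factorization, because a locally Lipschitz image of a subset of $\R^k$ is null in $\R^d$.

\paragraph{Reduction to coordinate changes.}
Let $\bg\circ\Phi=P$ be a factorization through an open subset of $\R^d$ with finite separated bound. Wherever $\Phi$ is differentiable, the local Lipschitz bound on $\bg$ gives $\ker D\Phi\subset\ker P$. Counting dimensions gives equality. The fibers of $P$ are convex, so $\Phi=\Psi\circ P$ with $\Psi(z)=\Phi(z,0)$. Since $\bg\circ\Psi=\mathrm{id}$, invariance of domain shows that $\Psi$ is a coordinate change of $B^d$.

Let $c=\|K_\Phi\|_{\opn}^2$. Compactly supported heads on $\Psi(B^d)$ extend by zero, so Lemma~\ref{lem:local} applies. Using also $\|\cdot\|_*\ge\|\cdot\|_{\HS}$ and \eqref{eq:change}, we obtain
\begin{equation}\label{eq:reduce}
cA_\Psi\succeq mI,\qquad\Sep(\Phi,\bg)^2\ge c\int_{B^d}\Tr A_\Psi.
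\end{equation}

\paragraph{Lower bound.}
If $d=2$, then $\det A_\Psi=1$. So $c\ge m(0)=pV/(2\pi)$ and $\Tr A_\Psi\ge2$. This gives $\Sep(\Phi,\bg)^2\ge pV$, which suffices by \eqref{eq:moments}.

Let $d\ge3$. We may assume $p\ge8d$, since otherwise the claim follows from \eqref{eq:sep}. Put $q=d/(d-2)$ and $\phi(z)=1-|z|$. Taking determinants in \eqref{eq:reduce} gives $J_\Psi\ge(m/c)^q$. Apply (Q4) to $(\phi-\delta)_+\circ\Psi^{-1}$ and let $\delta\downarrow0$. Since $A_\Psi[\nabla\phi]\le\Tr A_\Psi$,
\[
c\int\Tr A_\Psi\ge\frac{d(d-2)}4\,\omega_d^{2/d}\,\|\phi^2m\|_q\ge\frac{d(d-2)}{4r^2}\int_{|z|\le r}\phi^2m.
\]
The last step is H\"older's inequality on the ball of radius $r$. Take $r^2=2d/p\le1/4$. On that ball $\phi\ge1/2$, and its $m$-mass is at least $V/2$ by Markov's inequality and \eqref{eq:moments}. Thus
\[
\Sep(\Phi,\bg)^2\ge\frac{(d-2)pV}{64}\ge\frac{dpV}{192}\ge\frac{p}{225\,d}\,\mJ(F)^2,
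\]
where the last step uses $p\ge24$.

\paragraph{Upper bound.}
If $d=2$, take $\Phi=P$ and $\Z=B^2$. Then $\|K_P\|_{\opn}^2\le m(0)$, and the two heads are orthogonal with squared norm $5\pi/4$. So $\Sep^2\le5pV/2\le4p\,\mJ(F)^2$.

For $d\ge3$, regard $m$ as a function of $r=|z|$. Put $c_0=(d-2)\int_0^1mr^{d-3}dr$, so that $d\omega_dc_0=pV$ by \eqref{eq:moments}. With $\beta=c_0/(d-2)$ and small $\delta>0$, define
\[
\mu(r)=m(r)+\beta\max\{r,\delta\}^{3-d},\qquad
H(r)=(d-2)\int_0^r\mu(y)y^{d-3}dy,\qquad c=H(1)\in[c_0,2c_0].
\]
Let $\rho=(H/c)^{1/(d-2)}$ and $\Psi(z)=\rho(r)z/r$. Both $\rho/r$ and $\rho'=\mu(r/\rho)^{d-3}/c$ lie between positive constants, so $\Psi$ is a coordinate change of $B^d$ onto itself. The function $H/r^{d-2}$ is a weighted average of the nonincreasing function $\mu$ over $[0,r]$. It is therefore nonincreasing and at least $\mu$. In particular, $\rho/r\ge1$.

Direct computation gives $cJ_\Psi=\mu(\rho/r)^2$. The matrix $cA_\Psi$ has tangential eigenvalue $\mu$ and radial eigenvalue $(H/r^{d-2})^2/\mu$. All three quantities are at least $m$, so $\|K_{\Psi\circ P}\|_{\opn}^2\le c$. For the heads $\bg=\Psi^{-1}$,
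\[
c\|G_{\bg}\|_{\HS}^2\le c\omega_d+d\omega_d\int_0^1\Bigl((d-1)\mu r^{d-1}+\frac{H^2r^{3-d}}\mu\Bigr)dr.
\]
The first part of the integral is at most $(d-1)c/(d-2)\le2c$. The second integrand is at most $c^2/\beta$ for $r\ge\delta$. For $r<\delta$, it is at most $\mu(0)^2\delta^{2d-4}/\beta=O(\delta^2)$, which is also below $c^2/\beta$ when $\delta$ is small. Hence
\[
c\|G_{\bg}\|_{\HS}^2\le pV\bigl(2/d+4+4(d-2)\bigr)\le4dpV.
\]
Since $\|G_{\bg}\|_*^2\le d\|G_{\bg}\|_{\HS}^2$, we obtain $\Sep^2\le4d^2pV\le4p\,\mJ(F)^2$.\done

\paragraph{Proof of Theorem~\ref{thm:depth}.}
Let $I_\ell$ be the open interval $(\ell/(L+2),(\ell+1)/(L+2))$. Let $\varphi_\ell$ be the continuous function that is the identity outside $I_\ell$ and has slopes $3,-3,3$ on the three thirds of $I_\ell$. Put $\Phi_\ell(z)=(\varphi_\ell(z_1),z_2)$. The intervals are disjoint, and each $\varphi_\ell$ maps $\overline{I_\ell}$ onto itself. The composition of the $\varphi_\ell$ therefore preserves Lebesgue measure and has slopes of size at most $3$. Hence
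\[
\mJ(F)\le\|f_1\|_{H^1}+\|f_2\|_{H^1}\le\sqrt{1/3+9}+\sqrt{1/3+1}<3\sqrt2.
\]

In the plane, every coordinate change $\Gamma$ has $\det A_\Gamma=1$, and hence $\Tr A_\Gamma\ge2$. Over the open set $\Psi_\ell(I_\ell\times(0,1))$, the layer $\Psi_\ell\circ\Phi_\ell\circ\Psi_{\ell-1}^{-1}$ has three inverse branches $\Gamma_1,\Gamma_2,\Gamma_3$. They are coordinate changes with disjoint images. If the squared operator norm $c_\ell$ of this layer is finite, then \eqref{eq:change} and Lemma~\ref{lem:local} give
\[
A_{\Gamma_1}+A_{\Gamma_2}+A_{\Gamma_3}\preceq c_\ell I.
\]
Taking traces yields $c_\ell\ge3$. For the projection, Lemma~\ref{lem:local} gives $I\preceq\|K_{\Psi_0\circ\Phi_0}\|_{\opn}^2A_{\Psi_0}$, so this norm is at least one. Finally, the squared trace norm of the heads is at least $\int_\Z\Tr A_{\Psi_L}\ge2$. The product is thus at least $\sqrt2\cdot3^{L/2}\ge3^{L/2-1}\mJ(F)$.\done

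\end{document}
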